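\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\av}{\mathsf{E}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\gsc}{g_{\mathrm{sc}}}
\DeclareMathOperator{\Deg}{Deg}
\DeclareMathOperator{\Ov}{Ov}
\DeclareMathOperator{\al}{align}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator*{\avg}{avg}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Lin--Lu--Yau Ricci Reweighting below the Kesten--Stigum Threshold:
An Exact Spectral Transition and a Finite-Time Neckpinch in the Many-Block SBM}
\author{Claude}
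\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We analyze the iteration that replaces each edge weight by the positive part of its Lin--Lu--Yau
curvature, with transport costs measured in the unweighted graph. The graph is a stochastic block
model with $N$ vertices, blocks of size $n$, and edge probabilities $q<p\le 1/2$. Put
$\theta=np/\sqrt{Nq}$ and $\gamma=np^2/(Nq^2)$. We assume that
$\sqrt{\log N/(Nq^2)}+npq\le(\log N)^{-11}$ and that $\gamma$ has a finite positive limit other
than $1$. The Kesten--Stigum threshold is then $\theta=1$. When $\theta$ has a finite positive
limit, we prove that reweighting moves the threshold for informative leading eigenvectors from
$\theta=1$ to exactly $\theta+\gamma=1$. For $\gamma<1$, all curvatures stay positive forever. For
$\gamma>1$, positivity is lost after $\log_\gamma(Nq^2)+O(1)$ steps. Under an explicit
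non-resonance condition, which a randomized first step ensures with high probability, exactly the
edges between blocks then lose their weight, all at once and permanently. In that case the
iteration recovers the communities exactly, with no cutoff, eigenvector computation or knowledge of
the parameters, for Kesten--Stigum ratios $\theta^2$ as small as $N^{-1/2+c}$, for any fixed $c>0$.
\end{abstract}

\section{Introduction}\label{sec:intro}

The curvatures of Ollivier \cite{Oll} and Lin--Lu--Yau (LLY) \cite{LLY} underlie a family of
community detection methods modeled on Ricci flow. Edge weights evolve according to curvature, and
the graph is expected to pinch apart between its communities \cite{Ni}. Kotharkar \cite{Kot}
analyzed one such method, \emph{Ricci reweighting}, in a dense two-block stochastic block model
(SBM). He showed that one step enlarges the eigengap, and he followed the weights for a fixed
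number of steps.

In that regime, spectral clustering has vanishing error before any reweighting, and no pinch
occurs within the horizon considered. Two basic questions therefore remain. Can reweighting reveal
communities that spectral clustering cannot see? Can it split the graph by itself? We answer both
affirmatively in a block model with many communities, and we find the exact threshold for each.

\paragraph{Model.}
The graph $G$ has $N=kn$ vertices, divided into blocks $B_1,\dots,B_k$ of size $n$. Pairs are
joined independently, with probability $p$ within a block (\emph{inner} edges) and $q<p$ between
blocks (\emph{cross} edges). Let $A$ be the adjacency matrix. We study
\begin{equation}\label{eq:flow}
W^{(0)}=A,\qquad W^{(t+1)}_{xy}=A_{xy}\,\max\{\kappa_{W^{(t)}}(x,y),\,0\},
\end{equation}
where $\kappa_W$ is the LLY curvature of the $W$-weighted random walk in the unweighted metric of
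$G$. This is the iteration of \cite{Kot} as long as curvatures are nonnegative. The two relevant
parameters are
\[
\theta:=\frac{np}{\sqrt{Nq}},\qquad \gamma:=\frac{np^2}{Nq^2}.
\]
In our regime $\theta^2$ is asymptotic to the Kesten--Stigum (KS) ratio. The number $\gamma$
compares the triangles on an inner edge that stay in its block with those that leave it. We
measure spectral clustering by its \emph{alignment}: the mean squared cosine of the principal
angles between the $k$ leading eigenvectors and the span of the block indicators.

\paragraph{Contributions.}
The following hold with high probability in the standing window described below.
\begin{itemize}
\item \textbf{The exact spectral effect of reweighting.}
Suppose $\theta$ is bounded. Until the weights are about to become singular, the alignment after
$t$ steps is $(1-\theta_t^{-2})_++o(1)$, where
\[
\theta_t=\theta\,(1+\gamma+\dots+\gamma^t)
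\]
(Theorem~\ref{thm:spec}). If $\theta$ has a positive limit, some iterate is therefore informative
exactly when $\theta+\gamma$ has a limit larger than $1$ (Corollary~\ref{cor:threshold}). The
unweighted graph needs $\theta>1$, and weighting by triangle counts needs $\theta(1+\gamma)>1$.

\item \textbf{A sharp threshold for singularity formation.}
If $\gamma<1$, every curvature is positive at every time. If $\gamma>1$, positivity is lost after
$\log_\gamma(Nq^2)+O(1)$ steps (Theorem~\ref{thm:flow}).

\item \textbf{The singularity recovers the communities.}
Let $\gamma>1$, and assume the non-resonance condition \eqref{eq:NR}, which holds with high
probability if the first step is randomized. Then all cross weights vanish at the same step and
remain zero, while all inner weights remain positive. This holds for KS ratios as small as
$N^{-1/2+c}$, where spectral clustering is uninformative after any fixed number of steps.
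\end{itemize}

The pinch comes from a capacity constraint in the transport problem. Across a cross edge $xy$, an
inner neighbor of $x$ can pass its mass at unit cost to only about $Nq^2$ neighbors of $y$. Once
inner weights exceed cross weights by more than this factor, the curvature of $xy$ is negative. At
that moment inner edges still carry only a vanishing fraction of the total weight.

\paragraph{Standing many-block window.}
We assume that $p\le1/2$, that $\gamma$ has a finite positive limit other than $1$, and that
$\sqrt{\log N/(Nq^2)}+npq\le(\log N)^{-11}$. The identity $\gamma=\theta p/\sqrt{Nq^3}$ shows that
bounded $\theta$ then forces $Nq^3=O(1)$. The gain over KS thus occurs at densities below those
treated in \cite{Kot}.

\paragraph{Organization.}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:curv} computes the curvature of nearly
two-level weights on both sides of the capacity constraint. Section~\ref{sec:spec} determines
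their leading eigenspace. Section~\ref{sec:iter} controls the iteration for all time and proves
the main theorems. The Appendix states the standard results we use.

\paragraph{Scope and non-scope.}
Our thresholds are those of the iteration \eqref{eq:flow}. We do not claim a new computational
threshold for the SBM. In our window, comparing common-neighbor counts with a suitably chosen
cutoff also recovers the blocks, for every $\gamma>0$. We do not treat $\gamma\to1$, and we make no
recovery claim after a resonant singularity. Powers of $\log N$ are not optimized.

\paragraph{Related work.}
The closest work is \cite{Kot}. We take from it the iteration, the comparison with two-level
weights, and the approximation of curvature by an overlap. The overlap upper bound goes back to
Jost and Liu \cite{JL}, and matchings were used to bound curvature in random graphs in \cite{LLY}.
For unweighted bipartite graphs, Lin, You and Zhao \cite{LYZ} express curvature through the failure
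of Hall's condition, and our test function in Proposition~\ref{prop:neg} is of the same kind. For
flows that evolve the metric, Ni et al.\ \cite{Ni} prove separation on a symmetric family of linked
cliques, and Li and M\"unch \cite{LM} prove convergence when long edges are deleted at a prescribed
cutoff. We know of no earlier recovery guarantee for a curvature iteration below the KS threshold.

The KS threshold was proposed in \cite{DKMZ} as the computational barrier for a bounded number of
blocks. Chin, Mossel, Sohn and Wein \cite{CMSW} crossed it in sparse graphs with $k\gg\sqrt N$.
Carpentier, Giraud and Verzelen \cite{CGV1,CGV2} crossed it at higher densities by counting
motifs. They also showed that for $k\ge\sqrt N$, low-degree polynomials fail below
$p-q\approx q^{\log n/\log N}$, up to logarithmic factors. When $Nq^2$ is polylogarithmic, our
neckpinch threshold $p=\sqrt{Nq^2/n}$ is within a polylogarithmic factor of that barrier.

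Triangle-weighted spectral clustering appears in \cite{BGL,TPM}, and iterated reweighting by
neighborhood similarity in \cite{HK}. The function $(1-\theta^{-2})_+$ is the usual overlap in
spiked random matrices; see \cite{BBP,BGN}, \cite{NN} for block models, and \cite{Hua} for growing
rank. The difficulty here is that the weights depend on the whole graph.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Asymptotic regime and constants.}
All parameters depend on $N\to\infty$, and inequalities are asserted for large $N$. We write
$a\pm b$ for a number in $[a-b,a+b]$, and ``w.h.p.'' for ``with probability tending to $1$''.
Constants $c,C$, and those implied by $O(\cdot)$, depend only on the limit of $\gamma$. In
particular they never depend on time. The operator and Frobenius norms are $\|\cdot\|$ and
$\|\cdot\|_F$.

\subsection{A standing SBM window}

Set
\[
L:=\log N,\quad D:=Nq,\quad h:=np,\quad \Lambda:=Nq^2,\quad
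\varepsilon:=\sqrt{L/\Lambda}+hq .
\]

\begin{assumption}[Many-block window]\label{ass}
We have $0<q<p\le1/2$, $\ \gamma\to\gamma_\infty\in(0,\infty)\setminus\{1\}$, and
$\varepsilon\le L^{-11}$.
\end{assumption}

Assumption~\ref{ass} is in force for the rest of the paper. Put $C_0:=\gamma_\infty+1$.

\begin{remark}[Consequences]
Since $1/k=nq^2/\Lambda$,
\begin{equation}\label{eq:scales}
\Lambda\asymp np^2\le h,\qquad hq\le\varepsilon,\qquad L\le\varepsilon^2\Lambda,\qquad
q+\tfrac1n+\tfrac1k\le C\varepsilon .
\end{equation}
Also $q/p=hq/(np^2)\to0$ and $h/D=hq/\Lambda\to0$. Hence the KS ratio
$n^2(p-q)^2/(n(p-q)+Nq)$ equals $(1+o(1))\theta^2$.
\end{remark}

\begin{remark}[Examples]\label{rem:ex}
Take $q\asymp N^{-a}$ and $n\asymp N^{b}$ with $1/3<a<1/2$ and $1-2a<b\le a$, and let
$p=\sqrt{\gamma\Lambda/n}$. Then Assumption~\ref{ass} holds, and
$\theta^2=\gamma nq\asymp N^{b-a}$. With $b=a$, any positive limit of $\theta$ can be arranged.
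With $a$ near $1/2$ and $b$ near $0$, we get $\theta^2\le N^{-1/2+c}$ for any fixed $c>0$.
\end{remark}

\subsection{Weights, curvature and alignment}

Write $V=[N]$. Let $B(x)$ be the block of $x$, let $\Gamma(x)$ be its set of neighbors, and put
$\Gamma_{xy}=\Gamma(x)\cap\Gamma(y)$ and $\Gamma(S)=\bigcup_{x\in S}\Gamma(x)$.

\paragraph{Curvature.}
A \emph{weighting} is a symmetric nonnegative matrix $W$ supported on the edges of $G$. Put
$d_x=\sum_zW_{xz}$ and $P_x(z)=W_{xz}/d_x$, with $P_x=\delta_x$ if $d_x=0$. For $\alpha\in[1/2,1)$
and $\beta=1-\alpha$, let $m_x^\alpha=\alpha\delta_x+\beta P_x$. The curvature of an edge $xy$ is
\[
\kappa_W(x,y):=\lim_{\alpha\uparrow1}\frac{1-\mathcal W_1(m_x^\alpha,m_y^\alpha)}{\beta}.
\]
Here $\mathcal W_1$ is the Wasserstein distance for the graph metric of $G$, in which edges of
weight zero still have length one. The numerator is concave in $\alpha$ and vanishes at
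$\alpha=1$, so the quotient is monotone and the limit exists. The \emph{overlap} of $xy$ is
\[
\Ov_{xy}(W):=\sum_{z\in\Gamma_{xy}}\min\{P_x(z),P_y(z)\}.
\]

\paragraph{Flat weightings.}
For $a>0$ and $b\ge0$, we call $W$ \emph{$(a,b,\xi)$-flat} if every inner edge has weight
$(1\pm\xi)a$ and every cross edge has weight $(1\pm\xi)b$.

\paragraph{Alignment.}
Let $H$ be the $N\times k$ matrix with columns $\ones_{B_i}/\sqrt n$, and let $\Pi=HH^\top$. For a
weighting with positive degrees, let $\Deg(W)$ be the diagonal matrix of the $d_x$, and put
$\widehat W=\Deg(W)^{-1/2}W\Deg(W)^{-1/2}$. Let $\widehat\Pi$ project onto eigenvectors for the $k$
largest eigenvalues of $\widehat W$, with ties broken arbitrarily. These are the bottom
eigenvectors of the normalized Laplacian $I-\widehat W$. Define
\[
\al(W):=\tfrac1k\tr(\Pi\widehat\Pi)\in[0,1].
\]
A uniformly random $k$-dimensional subspace has expected alignment $1/n=o(1)$.

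\section{Curvature of two-level weights in the SBM}\label{sec:curv}

\subsection{A uniform good event}

We realize $G$ as $G_0\cup G_1$. Here $G_0\sim G(N,q)$ has adjacency matrix $A_0$, and $G_1$
independently contains each pair within a block with probability $(p-q)/(1-q)$.

Split $\Gamma(x)$ into $\Gamma^\inn(x)=\Gamma(x)\cap B(x)$ and the remainder $\Gamma^\out(x)$.
Split $\Gamma_{xy}$ into $\Gamma^\inn_{xy}=\Gamma_{xy}\cap(B(x)\cup B(y))$ and the remainder
$\Gamma^\out_{xy}$. For $x\ne y$, put
\[
U_{xy}=\Gamma(x)\setminus\big(\Gamma(y)\cup B(x)\cup B(y)\big),\qquad
Z_{xy}=\big(\Gamma(x)\cup\Gamma(y)\big)\setminus\big(U_{xy}\cup U_{yx}\cup\{x,y\}\big).
\]
If $B(x)=B(y)$, also put $U'_{xy}=\Gamma^\inn(x)\setminus(\Gamma(y)\cup\{y\})$.

Call two disjoint vertex sets $U,U^*$ a \emph{flexible pair} if they have the following property.
Whenever measures on $U$ and on $U^*$ have equal total mass, and all their $|U|+|U^*|$ atoms are
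positive and within a factor $L^2$ of each other, they have a coupling supported on edges of $G$.

Finally, let $F$ be a graph without isolated vertices in which every edge lies in a triangle. For
a vertex $x$, define two operators on functions $f:\Gamma_F(x)\to\mathbb R$ by
\begin{equation}\label{eq:link}
\av_xf=\avg_{z\in\Gamma_F(x)}f(z),\qquad
(K_xf)(y)=\avg_{z\in\Gamma_F(x)\cap\Gamma_F(y)}f(z).
\end{equation}
We identify the number $\av_xf$ with a constant function. We say that $F$ has
\emph{$\omega$-expanding links} if $\|K_x-\av_x\|\le\omega$ for every $x$.

\begin{lemma}[Good event]\label{lem:good}
There is an event $\mathcal E$ of probability $1-o(1)$ on which the following hold for all
$x\neq y$.
\begin{enumerate}
\item[(i)] $|\Gamma^\out(x)|=(1\pm C\varepsilon)D$, $\ |\Gamma^\inn(x)|=(1\pm C\varepsilon)h$, and
$|\Gamma^\out_{xy}|=(1\pm C\varepsilon)\Lambda$. If $B(x)=B(y)$, then
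$|\Gamma^\inn_{xy}|=(1\pm C\varepsilon)np^2$. Otherwise $|\Gamma^\inn_{xy}|\le CL$ and
$|\Gamma(x)\cap B(y)|\le C(nq+L)$.
\item[(ii)] If $B(x)\ne B(y)$, at most $C\varepsilon h$ vertices of $\Gamma^\inn(y)$ have a
neighbor in $\Gamma^\inn(x)$.
\item[(iii)] Each $z\in Z_{xy}$ can be assigned at least $(1-C\varepsilon)\Lambda$ of its neighbors
in $U_{xy}$, with no vertex assigned twice. If $B(x)=B(y)$, each $z\in\Gamma^\inn_{xy}$ has at
least $np^2/4$ neighbors in $U'_{xy}$.
\item[(iv)] The pair $U_{xy},U_{yx}$ is flexible. If $B(x)=B(y)$, so is the pair $U'_{xy},U'_{yx}$.
\item[(v)] The graph $G^\out$ of cross edges, and each induced graph $G[B_i]$, has
$C\varepsilon$-expanding links.
\end{enumerate}
\end{lemma}

\begin{proof}
By Bernstein's inequality, a sum of independent Bernoulli variables with mean $\mu$ equals
$\mu\pm C(\sqrt{\mu L}+L)$ with probability at least $1-N^{-10}$. We take union bounds over at
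most $O(N^3)$ such events.

(i) The six counts have means $(N-n)q$, $(n-1)p$, $(1+O(1/k))\Lambda$, $(n-2)p^2$, $2(n-1)pq$ and
$nq$. Apply \eqref{eq:scales}.

For (ii)--(iv), condition on the edges at $x$ and $y$, and suppose that they satisfy (i). Then
\begin{equation}\label{eq:sizes}
|U_{xy}|=(1\pm C\varepsilon)D,\qquad |U'_{xy}|=(1\pm C\varepsilon)(1-p)h,\qquad |Z_{xy}|\le Ch .
\end{equation}

(ii) Each vertex of $\Gamma^\inn(y)$ has such a neighbor with probability at most
$2hq\le2\varepsilon$, independently of the others. Also $L\le C\varepsilon h$.

(iii) Assign to $z$ those vertices of $U_{xy}$ that are joined in $G_0$ to $z$ and to no other
vertex of $Z_{xy}$. Their number is binomial with mean
$|U_{xy}|\,q(1-q)^{|Z_{xy}|-1}\ge(1-C\varepsilon)\Lambda$. The second count is binomial with mean
$p|U'_{xy}|\ge(\frac12-o(1))np^2$.

(iv) Let $U,U^*$ be one of the two pairs. Suppose that admissible measures $\mu,\nu$ have no
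coupling along edges. By Theorem~\ref{thm:hall}, there is $S\subseteq U$ with
$\mu(S)>\nu(U^*\setminus T)$, where $T=U^*\setminus\Gamma(S)$. Then also
$\nu(T)>\mu(U\setminus S)$. So $S$ and $T$ are nonempty, no edge joins them, and
\[
|U^*\setminus T|\le L^2|S|,\qquad |U\setminus S|\le L^2|T| .
\]
These conditions no longer involve $\mu,\nu$. By symmetry assume $j:=|S|\le|T|$. Then
$|T|\ge|U^*|/(2L^2)$. There are at most $N^j(N+1)^{L^2j}\le e^{3L^3j}$ choices of $(S,T)$. By
\eqref{eq:sizes}, each spans no edge with probability at most $e^{-c\Lambda j/L^2}$. Since
$\Lambda\ge L^{23}$, the sum over $j\ge1$ is at most $N^{-10}$.

(v) Let $F=G^\out$, condition on the edges at $x$, and let $A_x$ be the adjacency matrix of
$F[\Gamma_F(x)]$. Its expectation differs from $q\ones\ones^\top$ by a block-diagonal matrix of
norm at most $Cq(nq+L)$. By Theorem~\ref{thm:bern}, $\|A_x-\E A_x\|\le C\sqrt{\Lambda L}$. Hence
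$\|A_x-\Lambda\av_x\|\le C\varepsilon\Lambda$. The row sums of $A_x$ are
$|\Gamma^\out_{xy}|=(1\pm C\varepsilon)\Lambda$, and dividing each row by its sum gives $K_x$. For
$G[B_i]$, repeat the argument with $p$ and $np^2$ in place of $q$ and $\Lambda$; now
$\E A_x=p(\ones\ones^\top-I)$.
\end{proof}

For the rest of this section we work on $\mathcal E$. We record one consequence of (i). Suppose
$W$ is $(sb,b,\xi)$-flat with $1\le s\le C_0\Lambda$ and $\varepsilon\le\xi\le L^{-2}$. Since
$sh/D\le C_0hq$,
\begin{equation}\label{eq:light}
P_x\big(\Gamma^\inn(x)\big)\le C\varepsilon,\qquad d_x=(1\pm C\xi)\,bD .
\end{equation}

\subsection{Deterministic curvature bounds}

\begin{lemma}[Overlap upper bound \cite{JL,Kot}]\label{lem:upper}
If $d_x,d_y>0$, then $\kappa_W(x,y)\le\Ov_{xy}(W)+P_x(y)+P_y(x)$.
\end{lemma}

\begin{proof}
The measures $m_x^\alpha$ and $m_y^\alpha$ have common mass
$\beta(\Ov_{xy}(W)+P_x(y)+P_y(x))$. All remaining mass travels a distance of at least one.
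\end{proof}

The lower bounds in \cite{LLY,Kot} lose an additive term comparable to the relative difference of
the two degrees. In our window that term can exceed the curvature itself, so we need a bound
without it.

\begin{proposition}[The overlap is attained]\label{prop:lower}
Let $W$ be $(a,b,L^{-2})$-flat and let $xy$ be an edge. Then $\kappa_W(x,y)\ge\Ov_{xy}(W)$ in each
of the following cases:
\begin{enumerate}
\item[(a)] $xy$ is a cross edge and $b\le a\le(1-1/L)\Lambda b$;
\item[(b)] $xy$ is an inner edge and $b\le a\le C_0\Lambda b$;
\item[(c)] $xy$ is an inner edge and $b=0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $\xi=L^{-2}$, and write $|\mu|$ for the total mass of a measure $\mu$.

\smallskip\noindent\emph{Step 1: reduction to a coupling along edges.}
By symmetry assume $e:=P_y(x)-P_x(y)\ge0$. Let $\mu_0$ and $\nu$ be the restrictions of
$(P_x-P_y)_+$ and $(P_y-P_x)_+$ to $V\setminus\{x,y\}$. Then
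\[
|\nu|=1-P_y(x)-\Ov_{xy}(W),\qquad |\mu_0|=|\nu|+e .
\]
In all three cases $d_x/d_y=1+O(\xi)$, so $e=O(\xi)$. Also $|\mu_0|\ge1/3$, from the mass on
$U_{xy}$ or on $U'_{xy}$. Hence $\mu:=(|\nu|/|\mu_0|)\mu_0$ equals $(1-O(\xi))\mu_0$.

Suppose $\mu$ and $\nu$ can be coupled along edges. Leave the common mass of $m_x^\alpha$ and
$m_y^\alpha$ in place. Move the excess $\alpha-\beta P_y(x)$ from $x$ to $y$. Move
$\beta(\mu_0-\mu)$ to $y$, at cost at most two per unit, and move $\beta\mu$ to $\beta\nu$. This
transports $m_x^\alpha$ to $m_y^\alpha$ at cost at most
\[
\alpha-\beta P_y(x)+2\beta e+\beta|\nu|=1-\beta\Ov_{xy}(W)-2\beta P_x(y),
\]
which gives the claim. It remains to construct the coupling.

\smallskip\noindent\emph{Step 2: case (a).}
By \eqref{eq:light}, the atoms of $\mu$ on $U_{xy}$ and of $\nu$ on $U_{yx}$ equal
$(1\pm C\xi)/D$. All other atoms lie in $Z_{xy}$ and are at most $(1-\frac1{2L})\Lambda/D$.

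For each $z\in Z_{xy}$, send $\mu(z)$ in equal shares to the vertices of $U_{yx}$ assigned to $z$
by Lemma~\ref{lem:good}(iii). Likewise, supply $\nu(z)$ in equal shares from the vertices of
$U_{xy}$ assigned to $z$. Each vertex of $U_{xy}\cup U_{yx}$ is used at most once, for a mass of
at most $(1-\frac1{3L})/D$.

What remains is a pair of measures of equal mass on $U_{xy}$ and $U_{yx}$, with all atoms in
$[\frac1{4LD},\frac2D]$. By Lemma~\ref{lem:good}(iv), they can be coupled along edges.

\smallskip\noindent\emph{Step 3: case (b).}
Let $s=a/b$. The atoms of $\mu$ on $U'_{xy}$ and of $\nu$ on $U'_{yx}$ equal $(1\pm C\xi)s/D$. By
\eqref{eq:sizes}, the masses of these two restrictions agree up to a factor $1+O(\xi)$. Scale the
heavier one down to the mass of the lighter one, and couple them using Lemma~\ref{lem:good}(iv).

The atoms left on $U'_{xy}\cup U'_{yx}$ are $O(\xi s/D)$. The same bound holds on $\Gamma_{xy}$,
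because a common neighbor is joined to $x$ and $y$ by edges of the same kind. So all remaining
atoms in $Z_{xy}$ are at most $C\xi\Lambda/D$, and Step 2 completes the coupling.

\smallskip\noindent\emph{Step 4: case (c).}
Now all mass lies in $B(x)$. The atoms of $\mu$ on $U'_{xy}$ and of $\nu$ on $U'_{yx}$ equal
$(1\pm C\xi)/h$. All other atoms lie in $\Gamma^\inn_{xy}$ and are $O(\xi/h)$.

For $z\in\Gamma^\inn_{xy}$, send $\mu(z)$ in equal shares to its neighbors in $U'_{yx}$, and supply
$\nu(z)$ in equal shares from its neighbors in $U'_{xy}$. By Lemma~\ref{lem:good}(iii), each share
is $O(\xi/(h\,np^2))$. By Lemma~\ref{lem:good}(i), each vertex of $U'_{xy}\cup U'_{yx}$ takes part
in at most $2np^2$ shares. The remaining atoms are therefore still $(1\pm C\xi)/h$, and
Lemma~\ref{lem:good}(iv) applies.
\end{proof}

The next result shows that the bound on $a/b$ in case (a) is asymptotically sharp.

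\begin{proposition}[Negative curvature beyond capacity]\label{prop:neg}
Let $a>0$. Suppose that all inner weights equal $(1\pm L^{-2})a$, that all cross weights lie in
$[0,b]$, and that $a\ge(1+\frac1{2L})\Lambda b$. Then $\kappa_W(x,y)<0$ on every cross edge.
\end{proposition}

\begin{proof}
Label the endpoints so that $d_x\le d_y$. Put
\[
S=\Gamma^\inn(x)\setminus\Gamma(y),\qquad T=(\Gamma(y)\cup\{y\})\setminus\Gamma(S).
\]
These sets are disjoint, and no edge joins them. Let $f$ equal $2$ on $S$, $0$ on $T$, and $1$
elsewhere. Then $f$ is $1$-Lipschitz, $f(x)=1$ and $f(y)=0$. Integrating $f$ against
$m_x^\alpha-m_y^\alpha$ gives
\[
\mathcal W_1(m_x^\alpha,m_y^\alpha)\ge\alpha+\beta\big(1+P_x(S)-P_x(T)-P_y(\Gamma(S))\big).
\]
Since $d_x\le d_y$, it follows that
\[
d_x\,\kappa_W(x,y)\le\sum_{z\in T}W_{xz}+\sum_{z\in\Gamma(S)}W_{yz}-\sum_{z\in S}W_{xz}.
\]

By Lemma~\ref{lem:good}(i), $|S|\ge h/2$. The first sum involves only $y$ and $\Gamma_{xy}$, so it
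is at most $2\Lambda b+CLa\le C\varepsilon|S|a$. In the second sum, each vertex of $S$ has at most
$(1+C\varepsilon)\Lambda$ common neighbors with $y$. Cross edges therefore contribute at most
$(1+C\varepsilon)|S|\Lambda b$. Inner edges contribute at most $C\varepsilon|S|a$, by
Lemma~\ref{lem:good}(ii). Altogether,
\[
d_x\,\kappa_W(x,y)\le|S|\Big((1+C\varepsilon)\Lambda b-(1-L^{-2}-C\varepsilon)a\Big)<0. \qedhere
\]
\end{proof}

\section{Two-level reweighting and spectral clustering}\label{sec:spec}

On the scale of the spectral noise, an entrywise relative error $\xi$ in the weights can have
operator norm of order $\xi\sqrt D$, which is far too large for a direct perturbation argument. We
show that such an error has only $o(k)$ non-negligible singular values, however it depends on the
graph.

\subsection{Auxiliary perturbation lemmas}

Write $\sigma_r(E)$ for the $r$th largest singular value of $E$.

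\begin{lemma}[Matrices dominated by a random graph]\label{lem:dom}
For $1\le r\le N$, let $\Sigma_r$ be the supremum of $\sigma_r(E)$ over all symmetric matrices $E$
with $|E_{xy}|\le(A_0)_{xy}/\sqrt D$ for all $x,y$. Then
\[
\E\Sigma_r\le\sqrt{D/r}+C\sqrt L .
\]
\end{lemma}

\begin{proof}
Let $\mathcal Y$ be the set of symmetric matrices of rank at most $r$ and norm at most $1$. For
each admissible $E$,
\[
r\sigma_r(E)\le\sum_{i\le r}\sigma_i(E)=\sup_{Y\in\mathcal Y}\tr(EY)
\le\frac1{\sqrt D}\sup_{Y\in\mathcal Y}\sum_{x\ne y}(A_0)_{xy}|Y_{xy}| .
\]
Write $(A_0)_{xy}=q+((A_0)_{xy}-q)$. The first part contributes at most
$qN\|Y\|_F\le D\sqrt r$ to the last sum.

Let $A_0^\pm$ be obtained from $A_0$ by giving each edge an independent uniform sign. By
Theorems~\ref{thm:contr} and~\ref{thm:bern},
\[
\E\sup_{Y\in\mathcal Y}\sum_{x\ne y}\big((A_0)_{xy}-q\big)|Y_{xy}|
\le4\,\E\sup_{Y\in\mathcal Y}|\tr(A_0^\pm Y)|\le4r\,\E\|A_0^\pm\|\le Cr\sqrt{DL}.
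\]
Add the two parts and divide by $r\sqrt D$.
\end{proof}

\begin{lemma}[Compression to a random partition]\label{lem:iso}
Let $Y$ be a fixed complex $N\times N$ matrix with $\|Y\|\le1$. Build $H$ from a uniformly random
partition into $k\ge2$ blocks of size $n\ge2$. Then
\[
\E\Big\|H^\top YH-\frac{\tr Y}{N}I_k\Big\|_F^2\le C\Big(\frac kn+1\Big).
\]
\end{lemma}

\begin{proof}
If $S$ is a uniform $j$-element subset of a set $\Omega$ and $v\in\mathbb C^\Omega$, the variance
formula for sampling without replacement gives
\begin{equation}\label{eq:sample}
\E\Big|\sum_{x\in S}v_x\Big|^2\le\frac j{|\Omega|}\|v\|_2^2
+\frac{j^2}{|\Omega|^2}\Big|\sum_{x\in\Omega}v_x\Big|^2 .
\end{equation}
Let $S,S'$ be uniformly random disjoint subsets of $V$ with given sizes at most $n$. Taking
$v=Y\ones$ in \eqref{eq:sample} gives $\E|\ones_S^\top Y\ones|^2\le2n^2$.

Next condition on $S$, and apply \eqref{eq:sample} to $S'$ with $\Omega=V\setminus S$ and
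$v=Y^\top\ones_S$. Here $\|v\|_2^2\le n$ and
$|\sum_{x\in\Omega}v_x|\le|\ones_S^\top Y\ones|+n$. We obtain
\begin{equation}\label{eq:offdiag}
\E\big|\ones_S^\top Y\ones_{S'}\big|^2\le Cn^2\big(N^{-1}+k^{-2}\big).
\end{equation}
So the off-diagonal entries of $H^\top YH$ contribute at most $C(k/n+1)$.

The diagonal entry for a block $B$ is
$\frac1n\sum_{x\in B}Y_{xx}+\frac1n\sum_{x\ne y\in B}Y_{xy}$. The first term has mean $\tr Y/N$ and
variance at most $1/n$. For the second, let $S$ be a uniform $\lfloor n/2\rfloor$-element subset of
$B$. Then
\[
\sum_{x\ne y\in B}Y_{xy}=c_n\,\E\big[\ones_S^\top Y\ones_{B\setminus S}\mid B\big]
\qquad\text{for some } c_n\le4 .
\]
Apply Jensen's inequality and \eqref{eq:offdiag}, and sum over the $k$ blocks.
\end{proof}

\subsection{The alignment of a flat weighting}

\begin{theorem}[Alignment, uniformly over flat weightings]\label{thm:flat}
Under Assumption~\ref{ass}, suppose that $\theta=O(1)$. Then
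\[
\sup\Big|\al(W)-\big(1-(s\theta)^{-2}\big)_+\Big|\longrightarrow0\quad\text{in probability},
\]
where the supremum is over all $b>0$, all $1\le s\le C_0\Lambda$, and all $(sb,b,L^{-2})$-flat
weightings $W$ of $G$.
\end{theorem}

\begin{proof}
\emph{Step 1: random inputs.}
Let $X=(A_0-\E A_0)/\sqrt D$, and split $A=A^\inn+A^\out$ into inner and cross edges. Put
$r=\lceil k/L\rceil=o(k)$. Since $D/k=\theta^2/\gamma=O(1)$, Lemma~\ref{lem:dom} and Markov's
inequality give $\Sigma_r\le L$ w.h.p.

We have $\E A^\inn=h\Pi-pI$, so Theorem~\ref{thm:bern} gives $\|A^\inn-h\Pi\|\le C\varepsilon h$
w.h.p. The expected row sums of $A_0-A^\out$ are at most $nq=O(1)$, so $\|A_0-A^\out\|\le CL$
w.h.p.

By Theorem~\ref{thm:wigner}, $\|X\|\to2$ and the spectrum of $X$ obeys the semicircle law, whose
Stieltjes transform is $\gsc$. The law of $X$ is invariant under permutations of $V$. Hence
Lemma~\ref{lem:iso} gives, for each $z$ with $\operatorname{Im}z>0$,
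\begin{equation}\label{eq:isolaw}
\tfrac1k\big\|H^\top(X-z)^{-1}H-\gsc(z)I_k\big\|_F^2\longrightarrow0\quad\text{in probability}.
\end{equation}

None of these statements involves $W$. By the subsequence criterion for convergence in
probability, we may assume that almost surely these bounds and $\mathcal E$ hold for all large
$N$, and that these limits hold, with $z$ ranging over a countable dense set. Fix such an outcome
and any sequence of admissible $(b,s,W)$. It suffices to treat a further subsequence along which
$\vartheta:=s\theta$ converges to some $\vartheta_\infty\in[0,\infty]$.

\smallskip\noindent\emph{Step 2: decomposition.}
Let $M=\sqrt D\,\widehat W$. By \eqref{eq:light},
\[
M=\frac{A^\out}{\sqrt D}+\frac{sA^\inn}{\sqrt D}+E^\out+E^\inn,\qquad
|E^\out|\le\frac{C}{L^2}\frac{A_0}{\sqrt D},\quad |E^\inn|\le\frac{C}{L^2}\frac{sA^\inn}{\sqrt D},
\]
where the inequalities are entrywise. Bounding row sums gives $\|E^\inn\|\le C\vartheta/L^2$. Also
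$\sigma_r(E^\out)\le C\Sigma_r/L^2\le C/L$. Finally, $\E A_0$ is within $q$ in norm of a matrix of
rank one. Therefore
\begin{equation}\label{eq:decomp}
M=X+\vartheta\Pi+E_1+E_2,\qquad\|E_1\|=o(1+\vartheta),\quad\rank E_2=o(k),
\end{equation}
with $E_1$ and $E_2$ symmetric.

\smallskip\noindent\emph{Step 3: the spectral measure of the blocks.}
Suppose $\vartheta_\infty<\infty$. Let $(\lambda_i,v_i)$ be orthonormal eigenpairs of $M$, and
define the probability measure
\[
\nu_N=\frac1k\sum_i\|\Pi v_i\|_2^2\,\delta_{\lambda_i}.
\]
Its Stieltjes transform is $\frac1k\tr\Pi(M-z)^{-1}$. By the resolvent identity, removing $E_1$ and
$E_2$ from $M$ changes this by at most
$\|E_1\|/(\operatorname{Im}z)^2+2\rank E_2/(k\operatorname{Im}z)=o(1)$.

Put $R=H^\top(X-z)^{-1}H$ and $R'=H^\top(X+\vartheta\Pi-z)^{-1}H$. The resolvent identity gives
$R'=R-\vartheta RR'$, that is,
\[
(1+\vartheta\gsc)R'=\gsc I_k+(R-\gsc I_k)(I_k-\vartheta R').
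\]
Since $\|R'\|\le1/\operatorname{Im}z$, \eqref{eq:isolaw} shows that
$\frac1k\tr R'\to\gsc/(1+\vartheta_\infty\gsc)$. So $\nu_N$ converges weakly to the measure
$\nu_{\vartheta_\infty}$ of Theorem~\ref{thm:wigner}.

\smallskip\noindent\emph{Step 4: the leading eigenvectors.}
Fix $\delta\in(0,1)$. By \eqref{eq:decomp}, $M$ differs from $X+E_1$ by a matrix of rank at most
$k+o(k)$. By interlacing, at most $k+o(k)$ eigenvalues of $M$ exceed $2+\delta$. Since $k=o(N)$,
the semicircle law and interlacing also show that more than $k$ eigenvalues exceed $2-\delta$. Each
eigenvector contributes at most $1/k$ to $\nu_N$, so
\[
\nu_N\big((2+\delta,\infty)\big)-o(1)\le\al(W)\le\nu_N\big([2-\delta,\infty)\big).
\]
Letting $N\to\infty$ and then $\delta\downarrow0$ gives $\al(W)\to(1-\vartheta_\infty^{-2})_+$.

If $\vartheta_\infty=\infty$, use $M/\vartheta$ instead. By \eqref{eq:decomp}, it equals $\Pi$ up
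to a term of norm $o(1)$ and a term of rank $o(k)$. Its measure $\nu_N$ therefore tends to
$\delta_1$, and at most $k+o(k)$ of its eigenvalues exceed $1/2$. Hence $\al(W)\to1$.
\end{proof}

\begin{remark}[Triangle weighting]
By Lemma~\ref{lem:good}(i), the weighting $W_{xy}=A_{xy}|\Gamma_{xy}|$ used in \cite{BGL,TPM} is
$((1+\gamma)\Lambda,\Lambda,C\varepsilon)$-flat. So in our window its spectral threshold is
$\theta(1+\gamma)=1$.
\end{remark}

\section{Iterated Ricci reweighting for all time}\label{sec:iter}

\subsection{Iteration and a scalar benchmark recursion}

We allow two initial conditions in \eqref{eq:flow}. The \emph{plain start} is $W^{(0)}=A$. The
\emph{randomized start} gives each edge the weight $\max\{\kappa_A(x,y),0\}^u$, where a single $u$
is drawn uniformly from $[0,1]$, independently of $G$. For the plain start we set $u=0$.

On $\mathcal E$, Lemma~\ref{lem:upper} and Proposition~\ref{prop:lower} show that $\kappa_A$ equals
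$(1\pm C\varepsilon)q$ on cross edges and $(1\pm C\varepsilon)(1+\gamma)q$ on inner edges. Define
\[
s_0=(1+\gamma)^u,\qquad s_{t+1}=1+\gamma s_t,\qquad b_0=q^u,\qquad b_t=q\quad(t\ge1).
\]
For both starts, $W^{(0)}$ is then $(s_0b_0,b_0,C\varepsilon)$-flat. For the plain start,
$s_t=1+\gamma+\dots+\gamma^t$. Let
\[
t_*:=\inf\{t\ge0:\ s_t>(1-1/L)\Lambda\}.
\]
If $\gamma_\infty<1$, then $s_t\le1/(1-\gamma)$ for all $t$, so $t_*=\infty$. If
$\gamma_\infty>1$, then $t_*=\log_\gamma\Lambda+O(1)$ and $s_{t_*}\le C_0\Lambda$. In that case the
\emph{non-resonance condition} is
\begin{equation}\label{eq:NR}
s_{t_*}\ge(1+1/L)\Lambda. \tag{NR}
\end{equation}
It says that the geometrically growing sequence $s_t$ steps over a window of relative width $2/L$.

\begin{lemma}[Resonance is rare]\label{lem:NR}
If $\gamma_\infty>1$ and the start is randomized, then \eqref{eq:NR} holds with probability
$1-O(1/L)$.
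\end{lemma}

\begin{proof}
Put $\chi=1/(\gamma-1)$, so that $s_t+\chi=\gamma^t(s_0+\chi)$. If \eqref{eq:NR} fails, then
$\log(s_0+\chi)$ lies within $2/L$ of the set $\log(\Lambda+\chi)+\mathbb Z\log\gamma$. The random
variable $\log(s_0+\chi)$ has a bounded density on a bounded interval, and this interval meets
$O(1)$ of these windows.
\end{proof}

\subsection{Stability of the overlap iteration}

A Lipschitz estimate lets errors grow by a fixed factor at each step, which is not enough for an
unbounded number of steps. The next lemma gives a bound uniform in time. Its last step adapts
De Giorgi's iteration over level sets from elliptic regularity theory.

\begin{lemma}[Stability for all time]\label{lem:stable}
Let $F$ be a graph on at most $N$ vertices with $\omega$-expanding links, where
$0<\omega\le L^{-13/2}$. Let $w^0,\dots,w^{t_1}$ be positive edge weights on $F$, and put
$Q^t_{xy}=w^t_{xy}/\av_xw^t_{x\cdot}$. Suppose that $|Q^0_{xy}-1|\le\omega$ on all edges. Suppose
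also that for each $t<t_1$ there is $c_t>0$ such that, on all edges,
\begin{equation}\label{eq:abstract}
w^{t+1}_{xy}=(1\pm\omega)\,c_t\avg_{z\in\Gamma_F(x)\cap\Gamma_F(y)}\min\{Q^t_{xz},Q^t_{yz}\}.
\end{equation}
Then $|Q^t_{xy}-1|\le CL^3\omega$ for all edges and all $t\le t_1$, where $C$ is absolute.
\end{lemma}

\begin{proof}
Put $g^t=Q^t-1$, and write $g_x^t$ for its row at $x$. Then $\av_xg^t_x=0$. Let $R_x=K_x-\av_x$,
and set
\[
J=\lceil L\rceil,\qquad\delta=\frac1{50J},\qquad\omega'=11\omega,\qquad
\eta=\frac{\omega'}{\delta^2},\qquad\zeta=3J\eta .
\]
Then $\zeta\le CL^3\omega$ and $\zeta^2\le\omega$. We prove by induction that
$-\eta\le g^t\le\zeta$. This holds at time $0$. Assume that it holds up to time $t<t_1$.

\smallskip\noindent\emph{Step 1: an additive form of the update.}
For $r\le t$, define the following averages over common neighbors $z$ of $x$ and $y$:
\[
\phi^r_{xy}=\avg_z\min\{g^r_{xz},g^r_{yz}\},\qquad
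\ell^r_{xy}=\avg_z\,(g^r_{xz}-g^r_{yz})_+\ge0 .
\]
Put $\bar\ell^r_x=\av_x\ell^r_x$. We have $\phi^r_x=K_xg^r_x-\ell^r_x$. Since
$K_xg^r_x=R_xg^r_x$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:Ksmall}
\av_x|K_xg_x^r|\le\omega\zeta\le\omega .
\end{equation}
By \eqref{eq:abstract}, $Q^{r+1}_{xy}=(1\pm3\omega)(1+\phi^r_{xy})/(1+\av_x\phi^r_x)$. As
$|\phi^r|\le\zeta$ and $\zeta^2\le\omega$, this gives
$g^{r+1}_{xy}=\phi^r_{xy}-\av_x\phi^r_x\pm10\omega$. Using \eqref{eq:Ksmall},
\begin{equation}\label{eq:add}
g^{r+1}_{xy}=\phi^r_{xy}+\bar\ell^r_x\pm\omega'
=(K_xg^r_x)(y)-\ell^r_{xy}+\bar\ell^r_x\pm\omega' .
\end{equation}

\smallskip\noindent\emph{Step 2: the upper bound.}
Since $\phi^r\ge-\eta$, \eqref{eq:Ksmall} gives $\bar\ell^r_x\le\eta+\omega$. Hence
$g^{r+1}_x\le K_xg^r_x+2\eta$. The matrix $K_x$ is stochastic, so with $j=\min\{J,t+1\}$,
\[
g_x^{t+1}\le K_x^jg_x^{t+1-j}+2J\eta .
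\]
If $j=t+1$, the first term is at most $\omega$. Otherwise use the identity
$K_x^J=\av_x(I+R_x+\dots+R_x^{J-1})+R_x^J$, which follows from $R_x\av_x=0$. It bounds the first
term by $2\omega\zeta+\sqrt N\omega^J\zeta\le\omega$. In both cases $g^{t+1}\le\zeta$.

\smallskip\noindent\emph{Step 3: every row has few entries near $-\eta$.}
Put $a_0=-(1-\delta)\eta$. We claim that for every $x$ and every $r\le t$,
\begin{equation}\label{eq:row}
\av_x\big(a_0-g^{r+1}_x\big)_+\le12\,\delta^2\eta .
\end{equation}
By \eqref{eq:add}, $g^{r+1}_x\ge-\eta+\bar\ell^r_x-\omega'$. If $\bar\ell^r_x\ge2\delta\eta$, the
left side of \eqref{eq:row} is therefore zero.

Suppose instead that $\bar\ell^r_x<2\delta\eta$. The same inequality gives
$(a_0-g^{r+1}_x)_+\le2\delta\eta$. By the second form of \eqref{eq:add}, $g^{r+1}_{xy}<a_0$ forces
$\ell^r_{xy}+|(K_xg^r_x)(y)|\ge\eta/2$. By Markov's inequality and \eqref{eq:Ksmall}, the fraction
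of neighbors $y$ for which this happens is at most $(2\delta\eta+\omega)/(\eta/2)\le6\delta$. This
proves \eqref{eq:row}.

\smallskip\noindent\emph{Step 4: the lower bound.}
By \eqref{eq:add}, $\min g^{r+1}\ge\min g^r-\omega'$. So if $t+1\le J$, then
$g^{t+1}\ge-(J+1)\omega'\ge-\eta$. Otherwise let $t_0=t+1-J\ge1$, and define
\[
a_i=a_0-25\,i\,\delta^2\eta,\qquad\psi^i=\big(a_i-g^{t_0+i}\big)_+\qquad(0\le i\le J).
\]
By \eqref{eq:row}, $\av_x\psi^i_x\le12\delta^2\eta$ for all $x$. At time $t_0+i$ we have
$\min\{g_{xz},g_{yz}\}\ge a_i-\psi^i_{xz}-\psi^i_{yz}$. So for $i<J$, \eqref{eq:add} gives
\[
g^{t_0+i+1}_{xy}\ge a_i-(K_x\psi^i_x)(y)-(K_y\psi^i_y)(x)-\omega'
\ge a_{i+1}-|(R_x\psi^i_x)(y)|-|(R_y\psi^i_y)(x)| .
\]
Taking Euclidean norms over ordered edges yields $\|\psi^{i+1}\|_2\le2\omega\|\psi^i\|_2$. Also
$\|\psi^0\|_2\le N\delta\eta$. Hence every entry of $\psi^J$ is at most
$(2\omega)^JN\delta\eta\le\delta\eta/2$. Since $a_J=-\eta+\delta\eta/2$, we conclude that
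$g^{t+1}\ge-\eta$.
\end{proof}

\subsection{Iterate tracking and the neckpinch}

Call a time $t$ \emph{singular} if $\kappa_{W^{(t)}}\le0$ on some edge.

\begin{theorem}[Singularity threshold and exact recovery]\label{thm:flow}
Under Assumption~\ref{ass}, the following hold on $\mathcal E$, and hence w.h.p., for either start.
\begin{enumerate}
\item[(i)] For every finite $t\le t_*$, the weighting $W^{(t)}$ is
$(s_tb_t,b_t,CL^4\varepsilon)$-flat.
\item[(ii)] If $\gamma_\infty<1$, no time is singular. If $\gamma_\infty>1$, the first singular
time is $t_*$ or $t_*+1$.
\item[(iii)] Suppose that $\gamma_\infty>1$ and that \eqref{eq:NR} holds. Then for every $t>t_*$,
the weighting $W^{(t)}$ is zero on all cross edges and positive on all inner edges. The connected
components of its support are exactly $B_1,\dots,B_k$.
\end{enumerate}
In particular, if $\gamma_\infty>1$ and the start is randomized, the conclusion of (iii) holds
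w.h.p.
\end{theorem}

\begin{proof}
Put $\xi=L^3\varepsilon$. We prove (i) by induction. Let $t\le t_*$ be finite, and assume only that
$W^{(r)}$ is $(s_rb_r,b_r,L^{-2})$-flat for all $r\le t$. The constants below do not depend on $t$.

\smallskip\noindent\emph{Step 1: cross edges.}
Let $w^r$ be the restriction of $W^{(r)}$ to $F=G^\out$, and define $Q^r$ as in
Lemma~\ref{lem:stable}. By the first bound in \eqref{eq:light}, at time $r$ we have
$P_x(z)=(1\pm C\varepsilon)Q^r_{xz}/D$ for all $z\in\Gamma^\out(x)$.

Let $xy$ be a cross edge. Each vertex of $\Gamma^\inn_{xy}$ is joined to $x$ or to $y$ by a cross
edge, so these vertices contribute $O(L/D)=O(\varepsilon q)$ to the overlap. The terms $P_x(y)$ and
$P_y(x)$ obey the same bound. Since $\Lambda/D=q$, Lemma~\ref{lem:upper} and
Proposition~\ref{prop:lower}(a) give, for $r\le t$ with $r<t_*$,
\begin{equation}\label{eq:cross}
W^{(r+1)}_{xy}=(1\pm C\varepsilon)\,q\avg_{z\in\Gamma^\out_{xy}}\min\{Q^r_{xz},Q^r_{yz}\}.
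\end{equation}
For $r=t=t_*$, the upper bound in \eqref{eq:cross} still holds.

Apply Lemma~\ref{lem:stable} to $w^0,\dots,w^t$ with $\omega=C\varepsilon$. It gives
$Q^r=1\pm C\xi$ for all $r\le t$. By \eqref{eq:cross}, the cross weights of $W^{(r)}$ equal
$(1\pm C\xi)b_r$ for all $r\le\min\{t+1,t_*\}$. If $t=t_*$, the cross weights of $W^{(t+1)}$ lie in
$[0,(1+C\xi)q]$.

\smallskip\noindent\emph{Step 2: inner edges.}
By Step 1 and \eqref{eq:light}, the weighted degrees at time $r\le t$ equal $(1\pm C\xi)b_rD$. Let
$\rho_r$ be the largest relative deviation of an inner weight of $W^{(r)}$ from $s_rb_r$. For an
inner edge $xy$, Lemma~\ref{lem:upper} and Proposition~\ref{prop:lower}(b) give
\[
W^{(r+1)}_{xy}=(1\pm C\xi)\,\frac{\Lambda+np^2s_r(1\pm\rho_r)}{D}
=(1\pm C\xi)\,q\,\big(s_{r+1}\pm\gamma s_r\rho_r\big).
\]
Here the terms $P_x(y)$ and $P_y(x)$ have relative size $O(1/\Lambda)$ and have been absorbed. Thus
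\[
\rho_0\le C\varepsilon,\qquad\rho_{r+1}\le\Big(1-\frac1{s_{r+1}}\Big)\rho_r+C\xi\qquad(r\le t).
\]
If $\gamma_\infty<1$, the $s_r$ are bounded, and so $\rho_{t+1}\le C\xi$. If $\gamma_\infty>1$,
then $t\le t_*\le CL$, and so $\rho_{t+1}\le CL\xi$.

Since $CL\xi=CL^4\varepsilon\le L^{-2}$, this closes the induction and proves (i). It also shows
that no time $t<t_*$ is singular.

\smallskip\noindent\emph{Step 3: the singularity.}
Let $\gamma_\infty>1$. By Steps 1 and 2 with $t=t_*$, the inner weights of $W^{(t_*+1)}$ equal
$(1\pm CL\xi)qs_{t_*+1}$, and its cross weights lie in $[0,(1+C\xi)q]$. Moreover
$s_{t_*+1}\ge\gamma(1-1/L)\Lambda$. By Proposition~\ref{prop:neg}, time $t_*+1$ is singular. This
proves (ii).

If \eqref{eq:NR} holds, then by (i) Proposition~\ref{prop:neg} already applies to $W^{(t_*)}$. So
all cross weights of $W^{(t_*+1)}$ vanish, and $W^{(t_*+1)}$ is
$(qs_{t_*+1},0,CL^4\varepsilon)$-flat.

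\smallskip\noindent\emph{Step 4: after the pinch.}
Assume \eqref{eq:NR}. Put $a_{t_*+1}=qs_{t_*+1}$, and $a_r=p$ for $r\ge t_*+2$. Suppose inductively
that $W^{(r)}$ is $(a_r,0,L^{-2})$-flat for $t_*<r\le t$. By Proposition~\ref{prop:neg} with $b=0$,
the cross weights of $W^{(t+1)}$ vanish.

Now define $Q^r$ from the weights on a block $F=G[B_i]$. Since $np^2/h=p$, Lemma~\ref{lem:upper}
and Proposition~\ref{prop:lower}(c) give, for each edge $xy$ of $F$,
\[
W^{(r+1)}_{xy}=(1\pm C\varepsilon)\,p\avg_{z\in\Gamma^\inn_{xy}}\min\{Q^r_{xz},Q^r_{yz}\}
\qquad(t_*<r\le t).
\]
Apply Lemma~\ref{lem:stable} from time $t_*+1$, with $\omega=CL^4\varepsilon\le L^{-13/2}$. It
follows that the inner weights of $W^{(t+1)}$ equal $(1\pm CL^7\varepsilon)p$. Since
$CL^7\varepsilon\le L^{-2}$, the induction continues for all time.

Each $G[B_i]$ is connected, because by Lemma~\ref{lem:good}(i) any two of its vertices have a
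common neighbor in it. This proves (iii). The final assertion follows from Lemma~\ref{lem:NR}.
\end{proof}

\subsection{The spectral threshold of the iterates}

\begin{theorem}[Alignment along the iteration]\label{thm:spec}
Under Assumption~\ref{ass}, suppose that $\theta=O(1)$. Then, for either start,
\[
\sup_{t\le t_*}\Big|\al(W^{(t)})-\big(1-(\theta s_t)^{-2}\big)_+\Big|\longrightarrow0
\quad\text{in probability}.
\]
When $\gamma_\infty<1$, the supremum is over all $t\ge0$.
\end{theorem}

\begin{proof}
Combine Theorem~\ref{thm:flow}(i) with Theorem~\ref{thm:flat}.
\end{proof}

\begin{corollary}[The threshold $\theta+\gamma=1$]\label{cor:threshold}
Under Assumption~\ref{ass}, suppose that $\theta\to\theta_\infty\in[0,\infty)$. The following hold
for either start, with limits taken in probability.
\begin{enumerate}
\item[(a)] If $\theta_\infty+\gamma_\infty\le1$, then $\sup_{t\ge0}\al(W^{(t)})\to0$.
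\item[(b)] If $\theta_\infty+\gamma_\infty>1$ and $\theta_\infty>0$, then for every sufficiently
large fixed $t$, $\al(W^{(t)})$ is bounded away from zero w.h.p.
\item[(c)] If $\theta_\infty=0$ and $\gamma_\infty>1$, then $\al(W^{(t)})\to0$ for every fixed $t$.
If in addition \eqref{eq:NR} holds or the start is randomized, then
$\inf_{t>t_*}\al(W^{(t)})\to1$.
\end{enumerate}
\end{corollary}

\begin{proof}
In (a) we have $\gamma_\infty<1$, so $\theta s_t\le\theta/(1-\gamma)\le1+o(1)$ for all $t$. In (b)
we have $s_t\ge1+\gamma+\dots+\gamma^t$, and
$\theta_\infty(1+\gamma_\infty+\dots+\gamma_\infty^t)>1$ for large $t$. In (c) we have
$\theta s_t\to0$ for fixed $t$. Theorem~\ref{thm:spec} gives these three conclusions.

After the pinch, the leading eigenspace of $\widehat{W^{(t)}}$ is spanned by the $k$ vectors
$\Deg(W^{(t)})^{1/2}\ones_{B_i}$. By Step 4 of the proof of Theorem~\ref{thm:flow}, all weighted
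degrees agree up to a factor $1+O(L^{-2})$. So the alignment is $1-o(1)$, uniformly in $t>t_*$.
\end{proof}

\begin{remark}[A jump in a single step]
Suppose in case (c) that $\theta\Lambda\to0$, as happens in Remark~\ref{rem:ex} with $a=0.49$ and
$b=0.1$. By Theorem~\ref{thm:spec}, the alignment is $o(1)$ at every time up to $t_*$. Under
\eqref{eq:NR}, the next step yields the exact partition.
\end{remark}

\section{Appendix}

The following standard results are used above.

\begin{theorem}[Weighted Hall theorem]\label{thm:hall}
Let $\mu,\nu$ be measures of equal mass on disjoint vertex sets $U,U^*$. They have a coupling
supported on edges if and only if $\mu(S)\le\nu(\Gamma(S)\cap U^*)$ for every $S\subseteq U$.
\end{theorem}

This is a special case of the max-flow min-cut theorem.

\begin{theorem}[Matrix Bernstein inequality, special case \cite{Tro}]\label{thm:bern}
Let $Y$ be a symmetric matrix of order at most $N$ with zero diagonal. Suppose that its entries
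above the diagonal are independent, centered and bounded by $1$ in absolute value, and that
$\max_x\sum_y\E Y_{xy}^2\le v$. Then $\E\|Y\|\le C(\sqrt{v\log N}+\log N)$. The same bound holds for
$\|Y\|$ with probability at least $1-N^{-10}$.
\end{theorem}

\begin{theorem}[Symmetrization and contraction {\cite[Lemma 6.3, Theorem 4.12]{LT}}]\label{thm:contr}
Let $\chi_1,\dots,\chi_m$ be independent Bernoulli variables, and let
$\varsigma_1,\dots,\varsigma_m$ be independent uniform signs, independent of the $\chi_e$. For every
bounded set $\mathcal Y\subset\mathbb R^m$,
\[
\E\sup_{y\in\mathcal Y}\Big|\sum_e(\chi_e-\E\chi_e)|y_e|\Big|
\le2\,\E\sup_{y\in\mathcal Y}\Big|\sum_e\varsigma_e|\chi_ey_e|\Big|
\le4\,\E\sup_{y\in\mathcal Y}\Big|\sum_e\varsigma_e\chi_ey_e\Big| .
\]
\end{theorem}

\begin{theorem}[Spectrum of $G(N,q)$ \cite{TVW,Vu} and the spiked measure]\label{thm:wigner}
Suppose that $q\to0$ and $Nq/\log^4N\to\infty$, and let $X=(A_0-\E A_0)/\sqrt{Nq}$. Then, in
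probability, $\|X\|\to2$ and the empirical spectral distribution of $X$ converges to the semicircle
law $\mu_{\mathrm{sc}}$ on $[-2,2]$.

Let $\gsc(z)=\int(\lambda-z)^{-1}\,d\mu_{\mathrm{sc}}(\lambda)$. For $\vartheta\ge0$, the function
$\gsc/(1+\vartheta\gsc)$ is the Stieltjes transform of the probability measure
\[
\nu_\vartheta=\frac{\sqrt{(4-\lambda^2)_+}}{2\pi(1+\vartheta^2-\vartheta\lambda)}\,d\lambda
+(1-\vartheta^{-2})_+\,\delta_{\vartheta+1/\vartheta},
\]
where the atom is absent for $\vartheta\le1$.
\end{theorem}

The second statement follows from $\gsc^2+z\gsc+1=0$ by Stieltjes inversion.

\begin{thebibliography}{99}

\bibitem{BBP} J.~Baik, G.~Ben Arous and S.~P\'ech\'e. Phase transition of the largest eigenvalue
for nonnull complex sample covariance matrices. \emph{Ann. Probab.} 33 (2005).

\bibitem{BGN} F.~Benaych-Georges and R.~R.~Nadakuditi. The eigenvalues and eigenvectors of finite,
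low rank perturbations of large random matrices. \emph{Adv. Math.} 227 (2011).

\bibitem{BGL} A.~R.~Benson, D.~F.~Gleich and J.~Leskovec. Higher-order organization of complex
networks. \emph{Science} 353 (2016).

\bibitem{CGV1} A.~Carpentier, C.~Giraud and N.~Verzelen. Phase transition for stochastic block
model with more than $\sqrt n$ communities. arXiv:2509.15822.

\bibitem{CGV2} A.~Carpentier, C.~Giraud and N.~Verzelen. Phase transition for stochastic block
model with more than $\sqrt n$ communities (II). arXiv:2511.21526.

\bibitem{CMSW} B.~Chin, E.~Mossel, Y.~Sohn and A.~S.~Wein. Stochastic block models with many
communities and the Kesten--Stigum bound. \emph{Conference on Learning Theory}, 2025.

\bibitem{DKMZ} A.~Decelle, F.~Krzakala, C.~Moore and L.~Zdeborov\'a. Asymptotic analysis of the
stochastic block model for modular networks and its algorithmic applications.
\emph{Phys. Rev. E} 84 (2011).

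\bibitem{HK} D.~Harel and Y.~Koren. On clustering using random walks. \emph{FSTTCS}, 2001.

\bibitem{Hua} J.~Huang. Mesoscopic perturbations of large random matrices.
\emph{Random Matrices Theory Appl.} 7 (2018).

\bibitem{JL} J.~Jost and S.~Liu. Ollivier's Ricci curvature, local clustering and
curvature-dimension inequalities on graphs. \emph{Discrete Comput. Geom.} 51 (2014).

\bibitem{Kot} V.~Kotharkar. LLY Ricci reweighting in stochastic block models: uniform curvature
concentration and finite-horizon tracking. arXiv:2603.11060.

\bibitem{LT} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem{LM} R.~Li and F.~M\"unch. The convergence and uniqueness of a discrete-time nonlinear
Markov chain. arXiv:2407.00314.

\bibitem{LYZ} H.~Lin, Z.~You and D.~Zhao. Bipartite graphs, random graphs, and Lin--Lu--Yau
curvature. arXiv:2607.22420.

\bibitem{LLY} Y.~Lin, L.~Lu and S.-T.~Yau. Ricci curvature of graphs.
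\emph{Tohoku Math. J.} 63 (2011).

\bibitem{NN} R.~R.~Nadakuditi and M.~E.~J.~Newman. Graph spectra and the detectability of community
structure in networks. \emph{Phys. Rev. Lett.} 108 (2012).

\bibitem{Ni} C.-C.~Ni, Y.-Y.~Lin, F.~Luo and J.~Gao. Community detection on networks with Ricci
flow. \emph{Sci. Rep.} 9 (2019).

\bibitem{Oll} Y.~Ollivier. Ricci curvature of Markov chains on metric spaces.
\emph{J. Funct. Anal.} 256 (2009).

\bibitem{TVW} L.~V.~Tran, V.~H.~Vu and K.~Wang. Sparse random graphs: eigenvalues and eigenvectors.
\emph{Random Structures Algorithms} 42 (2013).

\bibitem{Tro} J.~A.~Tropp. An introduction to matrix concentration inequalities.
\emph{Found. Trends Mach. Learn.} 8 (2015).

\bibitem{TPM} C.~E.~Tsourakakis, J.~Pachocki and M.~Mitzenmacher. Scalable motif-aware graph
clustering. \emph{WWW}, 2017.

\bibitem{Vu} V.~H.~Vu. Spectral norm of random matrices. \emph{Combinatorica} 27 (2007).

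\end{thebibliography}

\end{document}
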